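# Small-noise expansions in exponentially high dimension for elliptic Kolmogorov PDEs with analytic, summable interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the dimension $d$ may be in a small-noise expansion of a Kolmogorov PDE with bounded, smooth, uniformly elliptic coefficients. Instead of attaching a Malliavin weight to a Gaussian vector, we expand a map that transports it. Assume that the interactions are summable uniformly in $d$, as in lattice and mean-field systems with state-dependent noise. At noise level $\lambda$ and time $t\le1$, the expansion of order $m$ then has relative entropy error at most $d\,(C(m+1)\lambda^2t)^{m+1}$, provided the bracket is at most one. At $t=1$ we prove a matching lower bound for every approximation built from $m$ derivatives at the starting point.

For analytic coefficients in this class, the expansion is therefore valid up to $d=\exp(c/\lambda^2)$, whereas reweighting the Gaussian approximation can require $\exp(cd\lambda^2)$ samples. Iterating it samples the diffusion at time $T\ge1$ within total variation $\varepsilon$ in $O(T\log(dT/\varepsilon))$ steps. For finite-range interactions the total work can be made almost linear in $d$. Under operator-norm bounds alone, the entropy bound holds with $d\lambda^2$ in place of $\lambda^2$.

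**Keywords.** Asymptotic expansion, Kolmogorov PDEs, Transport maps, Relative entropy, Curse of dimensionality

## 1 Introduction

Monte Carlo and deep learning solvers for high-dimensional Kolmogorov PDEs start from a random variable that can be sampled and whose mean is close to the solution (see [1][10]). The asymptotic expansion method [12][18][20] supplies such a variable without time stepping. For the diffusion

$$dX_t=\lambda b(X_t)\,dt+\lambda\sigma(X_t)\,dB_t,\qquad X_0=x\in\mathbb R^d, \tag{1.1}$$

it approximates $u_\lambda(t,x)=E[f(X_t)]$ by

$$E[f(\bar X_t)\mathcal M^m],\qquad \bar X_t=x+\lambda tb(x)+\lambda\sigma(x)B_t, \tag{1.2}$$

where $\mathcal M^m$ is a Malliavin weight of order $m$. Takahashi and Yamada (2023) [16] examined how this approximation depends on the dimension. They give the error bound $cd^c\lambda^{m+1}t^{(m+1)/2}$ with $c=c(m)$, and they emulate (1.2) by neural networks. They leave open whether higher order expansions or discretizations give robust schemes free of the curse of dimensionality.

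However, a bound of this form does not say for which pairs $(d,\lambda)$ an expansion is useful. Since the exponent of $d$ may grow with $m$, it does not even say that raising the order helps. There is a real obstruction. Once $d\lambda^2$ is large, $X_1$ and $\bar X_1$ can live on nearly disjoint sets, even when the coordinates are independent. No choice of weight then avoids an exponential cost (Proposition 3).

In this paper we show that the obstruction comes from the weights, and that a different expansion works in exponentially higher dimension. We construct an explicit map $\Psi_t(x,\cdot)$, equal to a polynomial of degree at most $m+1$ up to a cutoff, and use

$$u_\lambda(t,x)\approx E[f(\Psi_t(x,Z))],\qquad Z\sim N(0,I_d). \tag{1.3}$$

For bounded, uniformly elliptic coefficients with $m+1$ bounded derivatives (Assumption 1), we prove

$$\mathrm{KL}\big(\Psi_t(x,Z)\,\big|\,X_t\big)\le d\,\big(C\kappa(m+1)\lambda^2t\big)^{m+1} \tag{1.4}$$

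whenever $t\le1$ and the bracket is at most one. Here $\kappa=1$ if the derivatives satisfy a summability condition of Dobrushin type, and $\kappa=d$ if they are bounded in operator norm. For analytic coefficients $C$ does not depend on $m$. In the summable case we obtain the following.

- The power of $d$ is one at every order. At $t=1$, the dependence of (1.4) on each of $d$, $\lambda$ and $m$ is optimal among approximations that use $m$ derivatives at $x$ (Theorem 2).
- For analytic coefficients, optimal truncation gives the error $d\exp(-c/(\lambda^2t))$. Without any smallness of $\lambda$, $O(T\log(dT/\varepsilon))$ iterations approximate $u_\lambda(T,\cdot)$ uniformly for all bounded measurable $f$ (Corollary 1).
- For finite-range interactions and fixed $m$, one sample costs $O((dT)^{1+1/m}\varepsilon^{-2/m})$ operations (Proposition 4).

Several ingredients come from earlier work. Replacing a density correction by a polynomial map goes back to Cornish and Fisher (1938) [6]. For SDEs in fixed dimension, Cruzeiro, Malliavin and Thalmaier (2004) [7] and Davie [8][9] use polynomials of Gaussian vectors to obtain couplings of higher order. The closest result in growing dimension is due to Katsevich and Katsevich (2026) [11]. They approximate an explicitly given Laplace-type density by polynomial push-forwards, at each fixed order and under operator-norm bounds. Our case $\kappa=d$ is a counterpart for transition laws, whose density is not given. Controlling the entropy by the residual of the probability flow equation is the idea of Shen et al. (2022) [14] and Boffi and Vanden-Eijnden (2023) [3]. Factorial bounds on heat kernel coefficients are known in fixed dimension [13], and errors linear in the system size at every order are known for quantum product formulas [5].

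On the algorithmic side, Blanchet, Jin and Liu (2026) [2] simulate elliptic diffusions exactly, with a rejection constant of at least $(4/3)^{d/2}$. Chen et al. (2026) [4] treat Langevin dynamics with constant noise, with query counts of order $d^{1/3}$ or $d^{1/5}$. Both works need much less smoothness than we do, and no summability.

The main new step is to solve the equation for $\Psi$ in an algebra of tensors in which every intermediate quantity keeps a free index. In the summable case no operation in this algebra costs a power of $d$. The dimension enters once, when the residual is squared and summed.

Section 2 fixes notation. Section 3 states the results and Section 4 proves them. Section 5 discusses implementation and Section 6 gives examples. The elementary tensor estimates are proved in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}(\cdot\,|\,\cdot)$ for the relative entropy of two laws, or of the laws of two random variables. The Hellinger distance is given by $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $d_H^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le \mathrm{KL}/2$.

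### 2.1 Tensor norms

A tensor of order $r\ge1$ is an array $A=(A_{i_1\dots i_r})$ with indices in $\{1,\dots,d\}$. We work in one of two settings.

**(S) Summable setting.** Put $\kappa=1$ and

$$|A|=\max_{1\le l\le r}\ \max_{1\le i\le d}\ \sum_{i_1,\dots,i_r:\ i_l=i}|A_{i_1\dots i_r}|.$$

For vectors this is the maximum norm. For a random tensor and $p\in[1,\infty]$, let $|A|_p$ be the norm of the tensor with entries $\|A_{i_1\dots i_r}\|_{L^p}$.

**(E) Euclidean setting.** Put $\kappa=d$ and $|A|=\sup\{A[u_1,\dots,u_r]:\|u_l\|\le1\}$. For a random tensor, let $|A|_p$ be the $L^p$ norm of $|A|$.

For a tensor-valued function $G$ on $\mathbb R^d$, define $|G|_\infty$ in the same way, using suprema over $\mathbb R^d$. In (S) the supremum is thus taken entry by entry.

A *contraction* $A\cdot A'$ pairs one index of $A$ with one index of $A'$ and sums over it. A *trace* $\operatorname{tr}A$ pairs two indices of $A$. In both operations we require that at least one free index remains.

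**Lemma 1.** *The following hold in both settings.*

1. *$|I_d|=1$. Permuting indices preserves the norms, so symmetrization does not increase them.*
2. *$|A\cdot A'|_p\le|A|_{p_1}|A'|_{p_2}$ if $1/p=1/p_1+1/p_2$, and $|\operatorname{tr}A|_p\le\kappa|A|_p$.*
3. *A random vector satisfies $E\|\xi\|^2\le(d/\kappa)|\xi|_2^2$. If $W\sim N(0,\tau I_d)$ and $p\ge2$, then $|W|_p\le\sqrt{\kappa p\tau}$.*
4. *$|G(\xi)-G(\xi')|_p\le|\nabla G|_\infty|\xi-\xi'|_p$. If $G_0$ is the Taylor polynomial of $G$ at $0$ of degree $k-1$, then $|G(\xi)-G_0(\xi)|_p\le|\nabla^kG|_\infty|\xi|_{kp}^k/k!$.*

*Proof.* See Appendix A. □

### 2.2 Power series

We use formal series in two scalars $s,\tau$ and a vector $w\in\mathbb R^d$, with values in tensors of some order $r\ge1$:

$$F(s,\tau,w)=\sum_{j,k,\ell\ge0}s^j\tau^kF_{jk\ell}[w^{\otimes\ell}].$$

Here $F_{jk\ell}$ has order $r+\ell$ and is symmetric in its last $\ell$ indices. The term of *type* $(j,k,\ell)$ has *degree* $j+2k+\ell$. We will substitute $s=\lambda t$, $\tau=\lambda^2t$ and $w=\lambda\sqrt t\,z$, so the degree is the power of $\lambda$.

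Given $\rho,\theta>0$, set

$$\|F\|_*=\sum_{j,k,\ell}|F_{jk\ell}|\,\rho^{2j}\theta^k\rho^\ell .$$

Lemma 1 gives, for contractions and traces of the $r$ value indices,

$$\|F\cdot F'\|_*\le\|F\|_*\|F'\|_*,\qquad\|\operatorname{tr}F\|_*\le\kappa\|F\|_*. \tag{2.1}$$

The derivative $D$ in $w$ multiplies the norm of a term of type $(j,k,\ell)$ by $\ell/\rho$. Our conventions are $(D\phi)_{ik}=\partial_k\phi_i$ and $(\operatorname{div}H)_i=\sum_k\partial_kH_{ik}$. In particular $\operatorname{div}H$ is a trace of $DH$.

**Lemma 2.** *Let $\eta\in(0,1]$, $0\le s\le\eta\rho^2$ and $0\le\tau\le\eta^2\theta$. Let $U$ be a random vector with $|U|_\infty\le\rho$. Then $|F(s,\tau,U)|_\infty\le\|F\|_*$. If moreover all terms of $F$ have degree at least $\nu\ge1$ and $|U|_{p\nu}\le\eta\rho$, then*

$$|F(s,\tau,U)|_p\le\eta^\nu\|F\|_*.$$

*Proof.* See Appendix A. □

### 2.3 The superposition principle

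We use Theorem 2.5 of Trevisan (2016) [17]. Let $(\mu_t)_{t\in[0,h]}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that it solves $\partial_t\mu=\mathcal L_t^*\mu$ in the sense of distributions, where $\mathcal L_t$ is a possibly degenerate diffusion operator with Borel coefficients in $L^1(\mu_t\,dt)$. Then the martingale problem for $\mathcal L_t$ has a solution with marginals $\mu_t$.

## 3 Main result

Let $\lambda\in(0,1]$ and let $X$ solve (1.1). The function $u_\lambda(t,x)=E[f(X_t)]$ is the probabilistic solution of

$$\partial_tu_\lambda=\mathcal Lu_\lambda,\quad u_\lambda(0,\cdot)=f,\qquad \mathcal L=\lambda b\cdot\nabla+\frac{\lambda^2}2\sum_{i,j}(\sigma\sigma^\top)_{ij}\partial_i\partial_j .$$

Fix one of the settings (S) and (E), an integer $m\ge1$ and a number $K\ge1$. Put $n=m+1$.

**Assumption 1.** *The functions $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are of class $C^{m+1}$, $\sigma$ is invertible, and*

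$$|\sigma^{-1}|_\infty\le K,\qquad|\nabla^kb|_\infty\vee|\nabla^k\sigma|_\infty\le K^{k+1}k!\quad(0\le k\le m+1).$$

We call the coefficients *analytic* if Assumption 1 holds for all $m$ with the same $K$. Unless stated otherwise, constants $C,c>0$ depend only on $K$. The proofs give $C$ and $1/c$ bounded by universal polynomials in $K$.

### 3.1 Asymptotic expansion of the transport map

Fix $x$ and normalize the coefficients:

$$\hat b(y)=\sigma(x)^{-1}b(x+\sigma(x)y),\qquad\hat\sigma(y)=\sigma(x)^{-1}\sigma(x+\sigma(x)y),\qquad\hat a=\hat\sigma\hat\sigma^\top .$$

Then $\hat a(0)=I_d$. By Lemma 1, the $k$-th derivatives of $\hat b$ and $\hat\sigma$ are bounded by $K^{2k+2}k!$. With $L=2K^4$, Leibniz' rule gives

$$|\nabla^k\hat b|_\infty\vee|\nabla^k\hat a|_\infty\le L^{k+1}k!\qquad(0\le k\le n). \tag{3.1}$$

Let $\beta$ and $\alpha$ be the Taylor polynomials of degree $m$ of $\hat b$ and $\hat a$ at $0$. From now on

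$$\rho=2^{-12}L^{-2},\qquad\theta=\rho^3/(\kappa n).$$

Let $\mathcal E=2s\partial_s+2\tau\partial_\tau+w\cdot\nabla_w$. For a map $\phi(s,\tau,w)$, define the residual

$$\mathcal R_{\hat b,\hat a}[\phi]=\mathcal E\phi-2s\,\hat b(\phi)-(Hw-\tau\operatorname{div}H),\qquad H=\hat a(\phi)(D\phi)^{-\top}. \tag{3.2}$$

Define $\mathcal R_{\beta,\alpha}$ likewise. The bracket in (3.2) is the Gaussian divergence in Malliavin's integration by parts formula. We will see that the residual measures the failure of the law of $\phi(\lambda t,\lambda^2t,\lambda B_t)$ to solve the normalized Fokker–Planck equation.

Let $\Pi$ delete all terms of degree greater than $n$. Let $\mathcal V$ be the space of $\mathbb R^d$-valued polynomials of degree at most $n$ with no term of type $(0,0,0)$ or $(0,0,1)$.

**Proposition 1** (The expansion and its coefficients). *There is a unique $\psi\in\mathcal V$ such that $\phi=w+\psi$ satisfies $\Pi\mathcal R_{\beta,\alpha}[\phi]=0$. Its coefficients are polynomials in those of $\beta$ and $\alpha$. Moreover,*

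$$\|\phi\|_*\le2\rho,\quad\|D\psi\|_*\le\tfrac1{64},\quad\|D^2\psi\|_*\le64L^2n,\quad\|\mathcal R_{\beta,\alpha}[\phi]\|_*\le1. \tag{3.3}$$

*Proof.* See Section 4. □

Fix a piecewise polynomial $C^2$ function $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,\frac14]$, $\zeta=0$ on $[1,\infty)$ and $|\zeta'|\le3$. Define a cutoff by

$$\chi_i(w)=w_i\,\zeta(w_i^2/\rho^2)\ \text{ in (S)},\qquad\chi(w)=w\,\zeta(\|w\|^2/\rho^2)\ \text{ in (E)}.$$

The *transport expansion of order $m$* is

$$\Psi_t(x,z)=x+\sigma(x)\,\Phi(\lambda t,\lambda^2t,\lambda\sqrt t\,z),\qquad\Phi(s,\tau,w)=w+\psi(s,\tau,\chi(w)). \tag{3.4}$$

Apart from $K$, it uses only the derivatives of $b$ and $\sigma$ at $x$ of order at most $m$. For $p\ge2$ put

$$\eta_p(t)=2\rho^{-2}(\kappa np\lambda^2t)^{1/2}.$$

**Proposition 2** (The expansion solves a perturbed equation). *On the range of $t\in(0,1]$ where $\eta_2(t)\le1$, the map $\Psi_t(x,\cdot)$ is a $C^2$ diffeomorphism of $\mathbb R^d$. On this range there is a vector field $v_t(x,y)$, continuous in $(t,x,y)$, such that for $g\in C_c^2(\mathbb R^d)$,*

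$$\frac d{dt}E[g(\Psi_t(x,Z))]=E\big[(\mathcal Lg+v_t(x,\cdot)\cdot\nabla g)(\Psi_t(x,Z))\big]. \tag{3.5}$$

*If $p\ge2$ and $\eta_p(t)\le1$, then*

$$|v_t(x,\Psi_t(x,Z))|_p\le C\,\eta_p(t)^{n+1}/t. \tag{3.6}$$

*Proof.* See Section 4. □

### 3.2 Error bounds

Let $h\in(0,1]$ and let $Z_1,Z_2,\dots$ be independent $N(0,I_d)$ vectors. Define

$$Y_0=x,\qquad Y_{k+1}=\Psi_h(Y_k,Z_{k+1}). \tag{3.7}$$

A single step is the approximation (1.3).

**Theorem 1** (Error bounds explicit in the dimension and the order). *Suppose that Assumption 1 holds. There is $C_0\ge1$, depending only on $K$, with the following property. Let $N\in\mathbb N$, $T=Nh$ and*

$$\delta=C_0\,\kappa\,(m+1)\,\lambda^2h .$$

1. *If $\delta\le1$, then for every $x\in\mathbb R^d$,*
$$\mathrm{KL}\big((Y_1,\dots,Y_N)\,\big|\,(X_h,\dots,X_{Nh})\big)\le N\,d\,\delta^{m+1}. \tag{3.8}$$
2. *In setting (S), if $p\ge2$ and $p\delta\le1$, then $X$ and $Y$ can be coupled so that*
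$$\max_{i\le d}\Big\|\max_{k\le N}|X^i_{kh}-Y^i_k|\Big\|_{L^p}\le e^{C_0\lambda^2T(T+p)}\,N\,(p\delta)^{(m+2)/2}. \tag{3.9}$$

**Corollary 1** (Kolmogorov PDEs). *Suppose that Assumption 1 holds. In items 1–3 take $h=t\le1$.*

1. *If $\delta\le1$ and $f$ is bounded and measurable, then*
$$\sup_{x\in\mathbb R^d}|u_\lambda(t,x)-E[f(\Psi_t(x,Z))]|\le\sqrt{2d}\,\delta^{(m+1)/2}\sup|f| .$$
2. *In (S), let $f$ be 1-Lipschitz for the maximum norm and let $p=2\vee\log d$. If $p\delta\le1$, the same error is at most $e^2(p\delta)^{(m+2)/2}$.*
3. *For analytic coefficients and $\kappa\lambda^2t\le c$, a suitable order $m$ gives*
$$\mathrm{KL}(\Psi_t(x,Z)\,|\,X_t)\le d\exp\big(-c/(\kappa\lambda^2t)\big).$$
4. *Let $T\ge1$ and $\varepsilon\in(0,\frac12]$. The entropy in (3.8) is at most $\varepsilon^2$ when $h=T/N$ and*
$$N=\big\lceil C_0\kappa nT\,(C_0\kappa n\,dT/\varepsilon^2)^{1/m}\big\rceil. \tag{3.10}$$
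*For analytic coefficients, the choice $m=\lceil\log(dT/\varepsilon)\rceil$ gives $N\le C\kappa T\log(dT/\varepsilon)$.*

*Proofs.* See Section 4. □

**Remark 1.** Item 2 covers maximum and basket payoffs, with an error polylogarithmic in $d$. Item 4 needs no small parameter.

### 3.3 Lower bounds

Take $x=0$ and $t=1$. An *approximation of order $m$* is any rule that assigns a probability measure $Q$ on $\mathbb R^d$ to the data $d$, $\lambda$ and $(\nabla^kb(0),\nabla^k\sigma(0))_{k\le m}$. For fixed $K$, the law of $\Psi_1(0,Z)$ is such a rule.

**Theorem 2** (Optimality). *Fix $m\ge1$ and an approximation of order $m$.*

1. *In (S), let $(m+1)\lambda^2\le1$. For every $d$ there are analytic coefficients with $K=2$ such that*
$$d_H^2(Q,\mathrm{Law}(X_1))\ge c\min\big\{1,\ d\,(c(m+1)\lambda^2)^{m+1}\big\},$$
*where $c>0$ is universal.*
2. *In (E), let $m$ be odd and $d\lambda^2\le1$. There are analytic coefficients with $K=2$ such that*
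$$d_H^2(Q,\mathrm{Law}(X_1))\ge c_m\min\big\{1,\ d\,(d\lambda^2)^{m+1}\big\},$$
*where $c_m>0$ depends only on $m$.*

**Remark 2.** Since $(cn\lambda^2)^n\ge\exp(-1/(ec\lambda^2))$ for all $n$, item 1 shows that every approximation of order $m\le\lambda^{-2}-1$ has error bounded below once $\log d\ge C/\lambda^2$. Corollary 1 succeeds with an order in this range when $\log d\le c/(2\lambda^2)$. Among these orders, the critical dimension therefore satisfies $\log d\asymp\lambda^{-2}$.

For the weighted formula (1.2), exponential cost already sets in when $d$ itself exceeds $\lambda^{-2}$.

**Proposition 3** (Reweighting suffers from the curse of dimensionality). *Let $\sigma=I_d$, $b_i(y)=\tanh y_i$ and $x=0$. There are universal $c,C>0$ such that, if $d\lambda^2\ge C$, some 1-Lipschitz function $f:(\mathbb R^d,\|\cdot\|)\to[0,\lambda]$ satisfies*

$$u_\lambda(1,0)\ge\tfrac34\lambda,\qquad P(f(\bar X_1)\ne0)\le e^{-cd\lambda^2}.$$

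*Hence $|E[f(\bar X_1)\mathcal M]|\le\lambda e^{-cd\lambda^2/2}\|\mathcal M\|_{L^2}$ for every weight $\mathcal M$. Any weighted average of $M$ samples of $f(\bar X_1)$ vanishes with probability at least $1-Me^{-cd\lambda^2}$.*

*Proofs.* See Section 4. □

## 4 Proofs of the propositions and theorems

The argument has four parts.

- **Proposition 1.** We invert the linear part of (3.2) explicitly. The inverse gains one derivative. The second derivative in (3.2) carries a factor $\tau$ and is absorbed by the choice of $\theta$.
- **Proposition 2.** Gaussian integration by parts turns the residual into a drift. The residual has bounded norm and vanishes through degree $n$, so it is small at a Gaussian point.
- **Theorem 1.** The superposition principle realizes the scheme as the SDE (1.1) with this extra drift. Girsanov's theorem and Gronwall's lemma give the two bounds.
- **Theorem 2 and Proposition 3.** A single statistic distinguishes a perturbed equation from Brownian motion.

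### 4.1 Proof of Proposition 1

Let $\psi\in\mathcal V$ and $\phi=w+\psi$. Neither $\phi$ nor $D\psi$ has a constant term. Thus $J=D\phi=I+D\psi$ has the formal inverse $M=\sum_{i\ge0}(-D\psi)^i$. Write

$$H=\alpha(\phi)M^\top=I-D\psi^\top+\Xi,\qquad\Xi=(\alpha(\phi)-I)M^\top+\sum_{i\ge2}(-D\psi^\top)^i .$$

Then $\mathcal R_{\beta,\alpha}[\phi]=\mathcal A\psi-G(\psi)$, where

$$\mathcal A\psi=\mathcal E\psi+D\psi^\top w,\qquad G(\psi)=2s\beta(\phi)+\Xi w-\tau\operatorname{div}H. \tag{4.1}$$

Since $\Xi$ has no constant term, $\Pi G(\psi)\in\mathcal V$.

*Step 1: the linear part.* On a term of type $(j,k,\ell)$, the operator $\mathcal E$ is multiplication by $\mu=2j+2k+\ell$. On $\mathcal V$ we have $\mu\ge2$. Let $\mathsf S$ symmetrize a coefficient in all its $\ell+1$ indices. The identity $D\psi^\top w=\nabla(w\cdot\psi)-\psi$ shows that $\mathcal A$ preserves the type and acts on the coefficient as $(\mu-1)+(\ell+1)\mathsf S$. Since $\mathsf S^2=\mathsf S$,

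$$\mathcal A^{-1}=\frac1{\mu-1}\Big(1-\frac{\ell+1}{\mu+\ell}\,\mathsf S\Big). \tag{4.2}$$

By Lemma 1 and $2\mu/(\mu-1)\le4$,

$$\|\mathcal E\mathcal A^{-1}F\|_*\le4\|F\|_*\qquad(F\in\mathcal V). \tag{4.3}$$

The equation to be solved is $\psi=\Gamma(\psi)$, where $\Gamma=\mathcal A^{-1}\Pi G$.

*Step 2: the equation is triangular.* The part of $\Xi$ of degree $\nu$ depends only on the terms of $\psi$ of degree at most $\nu$. Indeed, every factor $D\psi$ in $\Xi$ is multiplied by a series without constant term. Hence the degree $\nu$ parts of $s\beta(\phi)$, $\Xi w$ and $\tau\operatorname{div}\Xi$ depend only on terms of $\psi$ of degree less than $\nu$.

The remaining part of $G$ is $\tau\operatorname{div}(D\psi^\top)$. Its term of type $(j,k,\ell)$ depends only on the term of $\psi$ of type $(j,k-1,\ell+2)$.

Order the types by degree, and within a degree by $k$. Each coefficient of $\Gamma(\psi)$ is then a polynomial in earlier coefficients of $\psi$ and in the coefficients of $\beta,\alpha$. So $\Gamma$ has a unique fixed point. Its iterates starting from $0$ reach that point after a number of steps depending only on $m$.

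*Step 3: an invariant ball.* Suppose that $\|\mathcal E\psi\|_*\le64L^2\rho^2$. Using $1\le\mu$, $\ell\le\mu$ and $\ell\le n$, we obtain

$$\|\phi\|_*\le2\rho,\qquad\|D\psi\|_*\le64L^2\rho=\tfrac1{64},\qquad\|D^2\psi\|_*\le64L^2n .$$

In particular $\|J\|_*,\|M\|_*\le2$. Since $2L\rho\le\frac12$, (2.1) and (3.1) give

$$\|\beta(\phi)\|_*\le2L,\qquad\|\alpha(\phi)-I\|_*\le4L^2\rho,\qquad\|\nabla\alpha(\phi)\|_*\le4L^2. \tag{4.4}$$

It follows that $\|\Xi\|_*\le8L^2\rho+2(64L^2\rho)^2=10L^2\rho$.

The chain rule gives, with summation over repeated indices,

$$\partial_lH_{ik}=(\partial_q\alpha_{ij})(\phi)\,J_{ql}M_{kj}-\alpha_{ij}(\phi)\,M_{kq}(\partial_lJ_{qr})M_{rj}. \tag{4.5}$$

Each of the two terms is obtained by successive contractions. Therefore $\|DH\|_*\le16L^2+512L^2n\le2^{10}L^2n$, and

$$\|\tau\operatorname{div}H\|_*\le\theta\kappa\,2^{10}L^2n\le\rho^2 .$$

Altogether,

$$\|G(\psi)\|_*\le4L\rho^2+10L^2\rho^2+\rho^2\le15L^2\rho^2 .$$

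By (4.3), $\|\mathcal E\Gamma(\psi)\|_*\le60L^2\rho^2$. The ball is thus invariant, so it contains the fixed point. At the fixed point $\mathcal R_{\beta,\alpha}[\phi]=-(1-\Pi)G(\psi)$, which has norm at most $15L^2\rho^2\le1$. □

### 4.2 Proof of Proposition 2

Let $\eta=\eta_p(t)\le1$ and $q=p(n+1)$. Put $s=\lambda t$, $\tau=\lambda^2t$, $W=\lambda\sqrt t\,Z$ and $U=\chi(W)$. Since $t\le1$, we have $s\le\sqrt\tau$. The definition of $\eta$ and Lemma 1 give

$$s\le\eta\rho^2,\qquad\tau\le\eta^2\theta,\qquad\kappa n\tau\le\eta^2,\qquad|U|_q\le|W|_q\le\eta\rho^2. \tag{4.6}$$

Also $|\chi|_\infty\le\rho$, $|D\chi|_\infty\le7$ and $|D^2\chi|_\infty\le C$. We omit the arguments $s,\tau$ below.

*Step 1: the drift.* By Lemma 2 and (3.3), $|D\Phi-I|_\infty\le7/64$. So $\Phi$ is the identity plus a strict contraction for the vector norm $|\cdot|$. It is therefore a $C^2$ diffeomorphism, and its inverse depends continuously on $(t,x)$.

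Let $H=\hat a(\Phi)(D\Phi)^{-\top}$ and $g\in C_c^2$. Differentiation in $t$ with $Z$ fixed gives

$$2t\,\frac d{dt}E[g(\Phi(W))]=E[\nabla g(\Phi(W))\cdot\mathcal E\Phi(W)].$$

The chain rule gives $\sum_{i,j}(\hat a_{ij}\partial_i\partial_jg)(\Phi)=\sum_{i,k}H_{ik}\,\partial_{w_k}[(\partial_ig)(\Phi)]$. By Gaussian integration by parts,

$$\tau E\Big[\sum_{i,j}(\hat a_{ij}\partial_i\partial_jg)(\Phi(W))\Big]=E\big[\nabla g(\Phi(W))\cdot(H(W)W-\tau\operatorname{div}H(W))\big].$$

Let $\hat{\mathcal L}$ be the generator with coefficients $\hat b,\hat a$, and let $\tilde R=\mathcal R_{\hat b,\hat a}[\Phi](W)$. The two identities yield

$$\frac d{dt}E[g(\Phi(W))]=E\Big[\hat{\mathcal L}g(\Phi(W))+\frac1{2t}\tilde R\cdot\nabla g(\Phi(W))\Big].$$

Define $v$ by $v_t(x,\Psi_t(x,Z))=\sigma(x)\tilde R/(2t)$. Undoing the normalization gives (3.5). It remains to prove $|\tilde R|_p\le C\eta^{n+1}$.

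*Step 2: the formal residual.* Let $R=\mathcal R_{\beta,\alpha}[\phi](U)$ and $\xi=\phi(U)$. Proposition 1, Lemma 2 and (4.6) give

$$|R|_p\le\eta^{n+1},\qquad|\xi|_q\le2\rho\eta. \tag{4.7}$$

By (4.5), both $R$ and $\tilde R$ have the form

$$(2s\partial_s+2\tau\partial_\tau)\psi(U)+(J-\mathsf aM^\top)\omega-2s\,\mathsf b+\tau\operatorname{tr}\big(\mathsf a'\cdot J\cdot M-\mathsf a\cdot M\cdot J'\cdot M\big), \tag{4.8}$$

where $M=J^{-1}$. The arguments $(\omega,J,J',\mathsf b,\mathsf a,\mathsf a')$ are

$$\begin{aligned}&\big(U,\ D\phi(U),\ D^2\phi(U),\ \beta(\xi),\ \alpha(\xi),\ \nabla\alpha(\xi)\big)&&\text{for }R,\\&\big(W,\ D\Phi(W),\ D^2\Phi(W),\ \hat b(\Phi(W)),\ \hat a(\Phi(W)),\ \nabla\hat a(\Phi(W))\big)&&\text{for }\tilde R.\end{aligned}$$

We have

$$\begin{aligned}\Phi(W)&=\xi+W-U,\\ D\Phi(W)&=I+D\psi(U)D\chi(W),\\ D^2\Phi(W)&=D^2\psi(U)[D\chi(W),D\chi(W)]+D\psi(U)\cdot D^2\chi(W).\end{aligned} \tag{4.9}$$

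By (3.1), (3.3), (4.4) and Lemma 2, in both lists the tensors $J,M,\mathsf b,\mathsf a,\mathsf a'$ have $|\cdot|_\infty$ norm at most $C$, and $|J'|_\infty\le Cn$.

*Step 3: removing the cutoff.* In (E), the tensors $W-U$, $D\chi(W)-I$ and $D^2\chi(W)$ vanish when $\|W\|\le\rho/2$. Each is therefore bounded by $C(2\|W\|/\rho)^{n+1}$. In (S) they are diagonal, and the $i$-th entry obeys the same bound with $|W_i|$ in place of $\|W\|$. In both cases (4.6) gives

$$|W-U|_p+|D\chi(W)-I|_p+|D^2\chi(W)|_p\le C\eta^{n+1}.$$

By (4.9), the two values of $J$ differ by at most $C\eta^{n+1}$ in $|\cdot|_p$. So do the two values of $M$, by the identity $M_1-M_2=M_1(J_2-J_1)M_2$. The two values of $J'$ differ by at most $Cn\eta^{n+1}$. Since $n\ge2$, Lemma 1 and (3.1) show that changing the argument of $\hat b$, $\hat a$ or $\nabla\hat a$ from $\Phi(W)$ to $\xi$ costs at most $C\eta^{n+1}$.

Make these replacements in (4.8) one factor at a time. Start with $W\to U$, so that all the other factors are bounded at every stage. The trace term carries a factor at most $C\kappa n\tau\le C$. The total change is at most $C\eta^{n+1}$ in $|\cdot|_p$.

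*Step 4: passing to Taylor polynomials.* By (4.7), $L|\xi|_q\le\eta$. Lemma 1 and (3.1) give

$$|\hat b(\xi)-\beta(\xi)|_{q/n}\vee|\hat a(\xi)-\alpha(\xi)|_{q/n}\le L\eta^n,\qquad|\nabla\hat a(\xi)-\nabla\alpha(\xi)|_p\le nL^2\eta^{n-1}.$$

In (4.8), the error in $\mathsf b$ is multiplied by $2s\le2\eta$. The error in $\mathsf a'$ is multiplied by at most $C\kappa\tau\le C\eta^2/n$. The error in $\mathsf a$ occurs twice. In the trace term it is multiplied by at most $C\kappa n\tau\le C\eta^2$. In the other term it is contracted with $M^\top U$, where $|U|_q\le\eta$ and $n/q+1/q=1/p$.

Each contribution is thus at most $C\eta^{n+1}$. Hence $|\tilde R-R|_p\le C\eta^{n+1}$, and (3.6) follows from (4.7). □

### 4.3 Proof of Theorem 1

We have $\eta_p(h)^2=4\rho^{-4}p\delta/C_0$. If $C_0\ge8\rho^{-4}$, Proposition 2 therefore applies on $(0,h]$, with $p=2$ in item 1 and with the given $p$ in item 2.

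*Step 1: embedding the scheme in an SDE.* Fix $k<N$. Let $\mu_t^k$ be the law of $(Y_k,\Psi_t(Y_k,Z))$ on $\mathbb R^{2d}$, where $Z$ is independent of $Y_k$ and $\Psi_0(x,z)=x$. This family is weakly continuous on $[0,h]$. By (3.5), it solves the Fokker–Planck equation for $\mathcal L_y+v_t(x,y)\cdot\nabla_y$. The coefficients are integrable by (3.6).

The superposition principle gives a solution of the martingale problem with marginals $\mu^k_t$. Its first component is constant and equals the starting point of the second. Condition on this component, and concatenate the resulting kernels for $k=0,\dots,N-1$.

This produces a continuous process $\tilde Y$ on $[0,T]$. The sequence $(\tilde Y_{kh})_k$ has the law of $(Y_k)_k$, and $(\tilde Y_{kh},\tilde Y_{kh+t})$ has law $\mu^k_t$. Since $\sigma$ is invertible, Lévy's theorem provides a Brownian motion $B$ such that

$$d\tilde Y_t=(\lambda b(\tilde Y_t)+V_t)\,dt+\lambda\sigma(\tilde Y_t)\,dB_t,\qquad V_{kh+t}=v_t(\tilde Y_{kh},\tilde Y_{kh+t}). \tag{4.10}$$

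The bound (3.6) is uniform in $x$, so $|V_{kh+t}|_p\le C\eta_p(t)^{n+1}/t$.

*Step 2: entropy.* Let $\vartheta_t=\lambda^{-1}\sigma(\tilde Y_t)^{-1}V_t$. By Lemma 1,

$$E\int_0^T\|\vartheta_t\|^2dt\le CN\frac d\kappa\int_0^h\frac{\eta_2(t)^{2n+2}}{\lambda^2t^2}\,dt\le CNd\,n\int_0^h\frac{\eta_2(t)^{2n}}t\,dt=CNd\,\eta_2(h)^{2n}. \tag{4.11}$$

Let $T_j$ be the first time at which $\int_0^t\|\vartheta\|^2$ reaches $j$, capped at $T$. Let $\tilde Y^j$ solve (1.1) with $B$ replaced by $B+\int_0^{\cdot\wedge T_j}\vartheta\,dt$. It agrees with $\tilde Y$ up to time $T_j$.

By Girsanov's theorem, this driving process is a Brownian motion under a measure $P_j$ with

$$\mathrm{KL}(P\,|\,P_j)=\frac12E\int_0^{T_j}\|\vartheta_t\|^2dt.$$

Under $P_j$ the process $\tilde Y^j$ has the law of $X$. Hence $\mathrm{KL}(\tilde Y^j\,|\,X)$ is bounded by (4.11). Since $P(T_j<T)\to0$, lower semicontinuity gives the same bound for $\mathrm{KL}(\tilde Y\,|\,X)$. Restricting to the grid and taking $C_0$ large proves (3.8).

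*Step 3: coupling.* In (S), let $X$ be the strong solution of (1.1) driven by the Brownian motion in (4.10). Put

$$\mathsf e(t)=\max_i\Big\|\sup_{r\le t}|X_r^i-\tilde Y_r^i|\Big\|_{L^p},\qquad\bar V=\int_0^T|V_t|_p\,dt\le CN\eta_p(h)^{n+1}.$$

The function $\mathsf e$ is finite because the coefficients are bounded. By Lemma 1, for every $i$,

$$\|b_i(X_t)-b_i(\tilde Y_t)\|_{L^p}\le K^2\mathsf e(t),\qquad\sum_j\|\sigma_{ij}(X_t)-\sigma_{ij}(\tilde Y_t)\|_{L^p}\le K^2\mathsf e(t).$$

The Burkholder–Davis–Gundy inequality for continuous martingales has constant $O(\sqrt p)$. Together with Minkowski's inequality it gives

$$\mathsf e(t)^2\le3\bar V^2+C\lambda^2(T+p)\int_0^t\mathsf e(r)^2dr .$$

Gronwall's lemma proves (3.9) for $C_0$ large. □

*Proof of Corollary 1.* Item 1 is Pinsker's inequality.

For item 2, use $E\max_i|\xi_i|\le d^{1/p}\max_i\|\xi_i\|_{L^p}$ in (3.9) with $N=1$. Here $d^{1/p}\le e$ and $C_0\lambda^2t(t+p)\le p\delta\le1$.

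For item 3, let $c=1/(2eC_0)$ and $n=\lfloor2c/(\kappa\lambda^2t)\rfloor$. Then $n\ge2$, $n\ge c/(\kappa\lambda^2t)$ and $\delta\le1/e$.

For item 4, (3.10) gives $h\le1$, $\delta\le1$ and

$$Nd\delta^{m+1}\le d(C_0\kappa nT)^{m+1}N^{-m}\le\varepsilon^2.$$

If $m\ge\log(dT/\varepsilon)$, then $(C_0\kappa n\,dT/\varepsilon^2)^{1/m}\le2e^2C_0$, because $\kappa\le d$ and $n^{1/m}\le2$. □

### 4.4 Proofs of Theorem 2 and Proposition 3

Let $P_0=N(0,\lambda^2I_d)$ be the law of $X_1$ for $b=0$ and $\sigma=I_d$. In each case we construct coefficients with the same derivatives at $0$ up to order $m$, and call the resulting law $P_1$. The approximation returns the same $Q$ for both equations. One of its two errors is therefore at least $\frac14d_H^2(P_0,P_1)$.

For any statistic $S$, factor $dP_1-dP_0=(\sqrt{dP_1}-\sqrt{dP_0})(\sqrt{dP_1}+\sqrt{dP_0})$. The Cauchy–Schwarz inequality gives

$$d_H^2(P_0,P_1)\ge\frac{(E_1S-E_0S)^2}{2(E_0S^2+E_1S^2)}. \tag{4.12}$$

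Write $F=X/\lambda$.

*Setting (S).* Take $\sigma=I_d$ and $b_i(y)=\tanh^ny_i$. We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. By Cauchy's estimate, the coefficients are analytic with $K=2$. The coordinates of $F$ are independent and satisfy

$$dF^i_t=\tanh^n(\lambda F^i_t)\,dt+dB^i_t,\qquad|F^i_t-B^i_t|\le1\quad(t\le1).$$

Let $\varphi(y)=y$ for even $n$, and $\varphi(y)=y^2-1$ for odd $n$. Itô's formula gives

$$\gamma:=E[\varphi(F_1^i)]=\int_0^1E[\varphi'(F^i_t)\tanh^n(\lambda F^i_t)]\,dt .$$

The random variable in the integral is nonnegative. On the event $|B^i_t|\ge\sqrt n+1$ it is at least $(\lambda\sqrt n/2)^n$, because $\lambda\sqrt n\le1$. For $t\ge\frac12$ this event has probability at least $c^n$. Hence

$$\gamma\ge(cn\lambda^2)^{n/2}. \tag{4.13}$$

This argument is valid for every $n\ge1$ with $n\lambda^2\le1$.

Take $S=\sum_i\varphi(F_1^i)$. Then $E_0S=0$, $E_0S^2\le2d$, $E_1S=d\gamma$ and $E_1S^2\le Cd+d^2\gamma^2$. By (4.12), $d_H^2(P_0,P_1)\ge c\min\{1,d\gamma^2\}$. This proves item 1.

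*Setting (E).* Now $n$ is even. Take $b=0$ and $\sigma=(1+g)I_d$, where

$$g(y)=\big((1-e^{-\|y\|^2})/3\big)^{n/2}.$$

For a real unit vector $u$, the entire function $z\mapsto g(y+zu)$ is bounded by $1$ on $|z|\le\frac12$. By Banach's theorem, the norm of a symmetric multilinear form on Euclidean space is attained on the diagonal. Thus $|\nabla^kg|_\infty\le2^kk!$, and the coefficients are analytic with $K=2$.

Take $S=\|F_1\|^2-d$, so that $E_0S=0$ and $E_0S^2=2d$. For the perturbed equation,

$$S=d\,\Theta+2\int_0^1(1+g(\lambda F_t))F_t\cdot dB_t,\qquad\Theta=\int_0^1(2g+g^2)(\lambda F_t)\,dt .$$

Since $0\le g\le1$, we have $E\|F_t\|^2\ge td$ and $E\|F_t\|^{2r}\le C_rd^r$ for $t\le1$. In particular the stochastic integral has second moment at most $Cd$. The Paley–Zygmund inequality gives $P(\|F_t\|^2\ge d/4)\ge c$ for $t\in[\frac12,1]$.

Put $\gamma=(d\lambda^2)^{n/2}$. On this event $g(\lambda F_t)\ge24^{-n/2}\gamma$, so $E_1S\ge c_md\gamma$. From $g(y)\le\|y\|^n$ we get $E\Theta^2\le C_m\gamma^2$, and so $E_1S^2\le C_m(d+d^2\gamma^2)$. Item 2 follows from (4.12). □

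*Proof of Proposition 3.* This is the example of setting (S) with $n=1$, and $\bar X_1=\lambda B_1$. By (4.13), $E\|F_1\|^2\ge d(1+\gamma_0)$ with $\gamma_0=c\lambda\le1$. Also $\operatorname{Var}\|F_1\|^2\le Cd$. Put

$$r=\sqrt d\,(1+\gamma_0/8),\qquad f(y)=\min\{\lambda,(\|y\|-\lambda r)^+\}.$$

Gaussian concentration gives $P(\|B_1\|>r)\le e^{-d\gamma_0^2/128}$.

If $d\lambda^2$ is large, then $(r+1)^2\le d(1+\gamma_0/4)^2\le d(1+9\gamma_0/16)$. Chebyshev's inequality gives

$$P(\|F_1\|<r+1)\le C/(d\gamma_0^2)\le\tfrac14.$$

Thus $f(X_1)=\lambda$ with probability at least $\frac34$. The last two assertions follow from the Cauchy–Schwarz inequality and a union bound. □

## 5 Implementation

The polynomial $\psi$ is computed by the finite iteration $\psi\leftarrow\mathcal A^{-1}\Pi G(\psi)$, using (4.1) and (4.2). No iterated stochastic integrals are involved.

For example, write $b^0=\hat b(0)$, $\Lambda=\nabla\hat b(0)$ and $a_{ij,k}=\partial_k\hat a_{ij}(0)$. For $m=1$ the iteration gives

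$$\begin{aligned}\psi_i={}&s\,b^0_i+\sum_{j,k}\Big(\frac{a_{ij,k}}2-\frac{a_{jk,i}}4\Big)(w_jw_k-\tau\mathbf 1_{j=k})\\&+\frac s4\sum_j\Big(3\Lambda_{ij}-\Lambda_{ji}+\sum_ka_{ij,k}b^0_k\Big)w_j+\frac{s^2}2(\Lambda b^0)_i .\end{aligned}$$

The part quadratic in $w$ is that of the exponential map of the metric $\hat a^{-1}$; compare [7].

For dense coefficients and fixed $m$, one step costs $d^{O(m)}$ operations. The logarithmic number of steps in Corollary 1 is therefore not by itself a bound on the total work. For sparse coefficients the work is much smaller.

We say that the interactions have *finite range* if there is a graph on $\{1,\dots,d\}$ of maximal degree $\Delta$ with two properties:

- $b_i$ and $\sigma_{ij}$ depend only on coordinates within distance one of $i$;
- $\sigma_{ij}=(\sigma^{-1})_{ij}=0$ when $i$ and $j$ are at distance greater than one.

We charge unit cost for an arithmetic operation, a comparison and a scalar Gaussian draw. We also charge unit cost for evaluating one entry of $\sigma^{-1}$, $\nabla^kb$ or $\nabla^k\sigma$ with $k\le m$.

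**Proposition 4** (Almost linear work). *Suppose that Assumption 1 holds in (S) and that the interactions have finite range. Let $T\ge1$ and $\varepsilon\in(0,\frac12]$. A sample within total variation $\varepsilon$ of $X_T$ can be generated with work at most*

$$C(K,m,\Delta)\,(dT)^{1+1/m}\varepsilon^{-2/m}.$$

*Proof.* Call a tensor $r$-local if an entry vanishes unless all its indices are within distance $r$ of one another. Sums, permutations and traces preserve this property. A contraction of an $r$-local and an $r'$-local tensor is $(r+r')$-local.

For bounded $r$ and bounded order, such tensors have $O(d)$ nonzero entries, and each of these operations costs $O(d)$. The coefficients of $\psi$ arise from $2$-local tensors by a number of operations depending only on $m$. Hence one step of (3.7) costs at most $C(m,\Delta)d$. Multiply by (3.10) and apply Pinsker's inequality. □

Averaging $\lceil\varepsilon^{-2}\rceil$ independent values of $f(Y_N)$ estimates $u_\lambda(T,x)$ with root mean square error $O(\varepsilon\sup|f|)$. The variable $f(Y_N)$ can also replace the weighted target in the regression problem (5.1) of [16]. The target is then bounded by $\sup|f|$ in every dimension, and Corollary 1 controls its bias uniformly in $x$.

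## 6 Examples

### 6.1 Lattice, network and mean-field systems

Let $(c_{ij})$ be a doubly stochastic matrix and let

$$b_i(y)=\sum_jc_{ij}\,\mathfrak b(y_i,y_j),\qquad\sigma(y)=\operatorname{diag}\Big(\sum_jc_{ij}\,\mathfrak s(y_i,y_j)\Big)_i .$$

Assume that $\mathfrak s\ge1$, and that for all $k\ge0$ the $k$-th partial derivatives of $\mathfrak b$ and $\mathfrak s$ are bounded by $K_0^{k+1}k!$.

A pair $(i,j)$ contributes $2^k$ terms to a $k$-th derivative, all with indices in $\{i,j\}$. If one index is fixed, the contributing pairs have total weight at most $2$. So the coefficients are analytic in (S) with $K=2K_0$, independently of $d$. This includes independent coordinates, nearest-neighbour systems and the mean-field case $c_{ij}=1/d$.

### 6.2 General coefficients

Suppose only that $\sigma\sigma^\top\ge I_d$, and that for all $k\ge0$ each $k$-th partial derivative of each entry of $b$ and $\sigma$ is bounded by $K_0^{k+1}k!$, with $K_0\ge1$. This includes bounded coefficients satisfying Assumptions 1.1(iii) and 1.2 of [16].

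Comparison with the Frobenius norm shows that the coefficients are analytic in (E) with $K=K_0d$. Our constants are polynomial in $K$, so $\mathrm{poly}(d)\,T\log(dT/\varepsilon)$ steps suffice.

### 6.3 The Black–Scholes model

The uncorrelated model $dX^i=\lambda X^idB^i$ does not satisfy Assumption 1, but it shows the difference between the two expansions in closed form. The residual (3.2) vanishes for $\phi_i=e^{w_i-\tau/2}-1$. Our polynomial $\phi$ is the Taylor polynomial of this map, taken in each coordinate separately.

The first order weight in (3.22) of [16] is instead a single scalar:

$$\mathcal M^1=1+\frac\lambda{2t}\sum_{i=1}^d\big((B^i_t)^3-3tB^i_t\big),\qquad E[(\mathcal M^1)^2]=1+\tfrac32\lambda^2td .$$

Suppose these weights are multiplied over $N$ steps, following the principle of [15][19]. The second moment becomes $(1+\frac32\lambda^2Td/N)^N$, which tends to $e^{3\lambda^2Td/2}$. Refining the grid thus drives the variance of the weight to a value exponential in $d$.

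## 7 Conclusion

For bounded, uniformly elliptic coefficients with summable interactions, we determined the joint dependence of the best local expansion on the dimension, the noise level and the order, for orders up to a constant multiple of $\lambda^{-2}$. In the analytic case, moving the correction from a weight to a transport map extends the range of the method to $d=\exp(c/\lambda^2)$. It also gives a discretization with logarithmically many steps.

The results do not cover degenerate or unbounded coefficients. Setting (S) also excludes a noise source that drives all coordinates with strength of order one. We have made no claim about the size or training of neural networks. It would be useful to know whether the transport map can be evaluated for dense interactions at a cost polynomial in both $d$ and $m$.

## A Tensor calculus

*Proof of Lemma 1.* Item 1 is immediate.

For item 2, first take deterministic tensors. In (S), write $(A\cdot A')_{\mathbf i\mathbf j}=\sum_lA_{\mathbf il}A'_{l\mathbf j}$, and fix the value of one index in $\mathbf i$. For each $l$, the sum of $|A'_{l\mathbf j}|$ over $\mathbf j$ is at most $|A'|$. The remaining sum, over $l$ and the other indices in $\mathbf i$, is at most $|A|$. An index in $\mathbf j$ is treated symmetrically. The sums that bound $|\operatorname{tr}A|$ are subsums of those defining $|A|$.

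In (E), the contraction bound is the Cauchy–Schwarz inequality. A trace evaluated at unit vectors is a sum of $d$ values of $A$ at unit vectors. The random versions follow from Hölder's and Minkowski's inequalities, applied entrywise in (S).

The first assertion of item 3 follows from the definitions. The second follows from $\|W_i\|_{L^p}\le\sqrt{p\tau}$ and, in (E), from $\|\sum_iW_i^2\|_{L^{p/2}}\le d\|W_1\|_{L^p}^2$.

Item 4 follows by applying item 2 to Taylor's formula with integral remainder. □

*Proof of Lemma 2.* The tensor $F_{jk\ell}[U^{\otimes\ell}]$ is obtained by $\ell$ contractions. Bounding every factor by $|U|_\infty$ proves the first assertion.

For the second, let $\ell'=\min\{\ell,\nu\}$. Bound $\ell'$ factors by $|U|_{p\nu}$ and the others by $|U|_\infty$. This gives

$$\big|s^j\tau^kF_{jk\ell}[U^{\otimes\ell}]\big|_p\le\eta^{j+2k+\ell'}|F_{jk\ell}|\rho^{2j}\theta^k\rho^\ell .$$

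Since $j+2k+\ell'\ge\nu$ and $\eta\le1$, summation completes the proof. □

## References

[1] C. Beck, S. Becker, P. Grohs, N. Jaafari and A. Jentzen, Solving the Kolmogorov PDE by means of deep learning, *Journal of Scientific Computing*, 88, 73 (2021)

[2] J. Blanchet, J. Jin and H. Liu, Exact simulation of multivariate diffusions and bridges, arXiv:2610.11330 (2026)

[3] N. M. Boffi and E. Vanden-Eijnden, Probability flow solution of the Fokker–Planck equation, *Machine Learning: Science and Technology*, 4, 035012 (2023)

[4] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang, Exact simulation of diffusions and improved algorithms for log-concave sampling, arXiv:2608.05022 (2026)

[5] A. M. Childs and Y. Su, Nearly optimal lattice simulation by product formulas, *Physical Review Letters*, 123, 050503 (2019)

[6] E. A. Cornish and R. A. Fisher, Moments and cumulants in the specification of distributions, *Revue de l'Institut International de Statistique*, 5, 307–320 (1938)

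[7] A. B. Cruzeiro, P. Malliavin and A. Thalmaier, Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation, *Comptes Rendus Mathématique*, 338, 481–486 (2004)

[8] A. M. Davie, KMT theory applied to approximations of SDE, *Stochastic Analysis and Applications 2014*, Springer, 185–201 (2014)

[9] A. M. Davie, Polynomial perturbations of normal distributions, preprint, University of Edinburgh

[10] L. Gonon, P. Grohs, A. Jentzen, D. Kofler and D. Šiška, Uniform error estimates for artificial neural network approximations for heat equations, *IMA Journal of Numerical Analysis*, 42 (2022)

[11] A. Katsevich and A. Katsevich, High-dimensional Laplace asymptotics up to the concentration threshold, arXiv:2602.23151 (2026)

[12] N. Kunitomo and A. Takahashi, On validity of the asymptotic expansion approach in contingent claim analysis, *Annals of Applied Probability*, 13(3), 914–952 (2003)

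[13] S. Li, Y. Li and X. Tang, Heat kernel and resurgence, arXiv:2606.21909 (2026)

[14] Z. Shen, Z. Wang, S. Kale, A. Ribeiro, A. Karbasi and H. Hassani, Self-consistency of the Fokker–Planck equation, *Conference on Learning Theory* (2022)

[15] A. Takahashi and T. Yamada, A weak approximation with asymptotic expansion and multidimensional Malliavin weights, *Annals of Applied Probability*, 26(2), 818–856 (2016)

[16] A. Takahashi and T. Yamada, Solving Kolmogorov PDEs without the curse of dimensionality via deep learning and asymptotic expansion with Malliavin calculus, CIRJE-F-1212; *Partial Differential Equations and Applications* (2023)

[17] D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, *Electronic Journal of Probability*, 21, no. 22 (2016)

[18] S. Watanabe, Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels, *Annals of Probability*, 15, 1–39 (1987)

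[19] T. Yamada, An arbitrary high order weak approximation of SDE and Malliavin Monte Carlo: application to probability distribution functions, *SIAM Journal on Numerical Analysis*, 57(2), 563–591 (2019)

[20] N. Yoshida, Asymptotic expansions of maximum likelihood estimators for small diffusions via the theory of Malliavin–Watanabe, *Probability Theory and Related Fields*, 92, 275–311 (1992)
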